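# Nearly Minimax Dual Averaging for Every Regularizer and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao's regret bound for regularized dual averaging measures the curvature of the regularizer by one number, its strong convexity parameter, and yields the orders $\sqrt T$ and $\ln T$. We replace it by a bound that is nearly optimal for each individual regularizer. To a regularizer on any finite-dimensional normed space we attach a sequence of martingale complexities $C_n$. A horizon-free dual averaging method has regret $O(\sum_{2^j\le T}C_{2^j})$. Every algorithm has regret $\Omega(\max_{n\le T}C_n\ln(eT/n))$ once the gradient bound is enlarged by a factor $1+\epsilon$. The constants depend only on $\epsilon$, and not on the regularizer, the norm or the dimension. The two bounds have the same order when $C_n$ follows a power law. They always agree within a factor $O(\ln\ln T)$, and this factor is unavoidable for these complexities. For Euclidean and similar norms, a restarted method with ordinary proximal steps has the same near-optimality.

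**Keywords:** online optimization, dual averaging, minimax regret, offset Rademacher complexity, modulus of smoothness

## 1. Introduction

In a regularized learning problem, the losses arrive one at a time, but the regularizer is known from the start. The regularized dual averaging (RDA) method of Xiao (2010) uses this knowledge by keeping the whole regularizer in each update. Its regret analysis uses much less, since curvature that falls short of strong convexity does not enter the bound. In this paper we determine how much a given regularizer helps, and we construct dual averaging methods that realize nearly all of this benefit.

### 1.1 Regularized Online Optimization

Let $\Psi$ be a closed proper convex function. In round $t$, the learner chooses $w_t\in\operatorname{dom}\Psi$. It then receives a subgradient $g_t\in\partial f_t(w_t)$ of a convex loss $f_t$, with $\|g_t\|_*\le G$. Its regret is

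$$R_T(w)=\sum_{t=1}^T\big(f_t(w_t)+\Psi(w_t)-f_t(w)-\Psi(w)\big),\qquad R_T=\sup_{w\in\operatorname{dom}\Psi}R_T(w).$$

With $\bar g_t=(g_1+\dots+g_t)/t$, the RDA update is

$$w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{t}h(w)\Big\}.\tag{1}$$

Here $\beta_t\ge0$ is nondecreasing, and $h$ is 1-strongly convex with minimum value zero, attained at a minimizer $w_1$ of $\Psi$. Let $\sigma\ge0$ be the convexity parameter of $\Psi$, and assume $\beta_0:=\max\{\sigma,\beta_1\}>0$. Theorem 1(a) of Xiao (2010) states that, whenever $h(w)\le D^2$,

$$R_T(w)\le\Delta_T:=\beta_TD^2+\frac{G^2}2\sum_{\tau=0}^{T-1}\frac1{\sigma\tau+\beta_\tau}+\frac{2(\beta_0-\beta_1)G^2}{(\beta_1+\sigma)^2}.\tag{2}$$

The resulting orders are optimal for the worst regularizer with a given $\sigma$. Our benchmark is the minimax regret $V_T(G)$ of the particular $\Psi$ at hand. This is the infimum, over randomized algorithms that know $\Psi$, $G$ and $T$, of the largest expected regret on a sequence of linear losses with $\|g_t\|_*\le G$. Thus our lower bounds use only linear losses. Our upper bounds hold for all convex losses.

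### 1.2 The Complexity of a Regularizer

Let $F=\Psi^*$ be the convex conjugate, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. For $r>0$, define

$$C_n(G,r)=n\sup_{y,\,d}\Big\{\mathbf E\,F\Big(y+\frac1n\sum_{i=1}^n\varepsilon_id_i\Big)-F(y)\Big\}.\tag{3}$$

The supremum is over $\|y\|_*\le G$ and over predictable vectors $d_i=d_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ with $\|d_i\|_*\le r$. Equivalently,

$$C_n(G,r)=\sup_{y,\,d}\mathbf E\sup_w\Big\{\sum_{i=1}^n\varepsilon_i\langle d_i,w\rangle-n\big(\Psi(w)-\langle y,w\rangle+F(y)\big)\Big\}.$$

This is a sequential Rademacher complexity with an offset supplied by $\Psi$.

The sequences $y+\varepsilon_id_i$ have a conditional mean that never moves. A general adversary can move that mean in every round. Our main result is that (3) nevertheless determines the minimax regret, up to a factor $O(\ln\ln T)$ and a small change in $G$, with no dependence on the dimension.

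### 1.3 Outline of Contents

Section 2 describes two methods. Section 3 states the regret bounds and compares them with (2). Section 4 treats stochastic learning, Section 5 reviews related work, and Section 6 discusses limitations. The longer proofs are in Appendices A–D.

### 1.4 Notations and Generalities

The decisions lie in a finite-dimensional normed space $\mathcal E$, and $\mathcal B(R)=\{y\in\mathcal E^*:\|y\|_*\le R\}$. We assume throughout that $F$ is finite on $\mathcal E^*$. This holds if $\Psi$ has a bounded domain or grows superlinearly. To cover the setting of (2), add to $\Psi$ the indicator of the compact comparison set $\{w\in\operatorname{dom}\Psi:h(w)\le D^2\}$.

For a finite convex function $f$ on $\mathcal E^*$, write

$$\Gamma_df(y)=\frac{f(y+d)+f(y-d)}2-f(y),\qquad A_sf(y)=\sup_{\|d\|_*\le s}\frac{f(y+d)+f(y-d)}2.$$

The modulus of smoothness of $F$ is

$$\omega(s;R)=\sup\{\Gamma_dF(y):y\in\mathcal B(R),\ d\in\mathcal B(s)\}.$$

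Put $x_t=-g_t$, $y_t=-\bar g_t$ and $y_0=0$. Convexity of the losses gives

$$R_T\le\sum_{t=1}^T\big(\Psi(w_t)-\langle x_t,w_t\rangle\big)+TF(y_T),\tag{4}$$

with equality for linear losses. We also use the standard bound $\mathbf E|\varepsilon_1+\dots+\varepsilon_n|\ge\sqrt n/2$.

## 2. Dual Averaging Methods Adapted to the Regularizer

Both methods take a parameter $r\in(0,G]$. Neither needs the horizon.

### 2.1 Smoothed RDA for General Norms

The first method replaces $\Psi+(\beta_t/t)h$ in (1) by a function built from $\Psi$ itself:

$$F_n=\frac1n\sum_{k=0}^{n-1}A_{r/(2n)}^kF,\qquad\Psi_n=F_n^*.\tag{5}$$

> **Algorithm 1 (smoothed RDA).** Set $\bar g_0=0$. For $t=1,2,\dots$:
>
> 1. Let $n$ be the power of two with $n\le t<2n$.
> 2. Play any $w_t\in\operatorname{Argmin}_w\{\langle\bar g_{t-1},w\rangle+\Psi_n(w)\}$.
> 3. Receive $g_t$ and update $\bar g_t$.

The function $F_n$ is finite and convex, so the set in Step 2 is the nonempty set $\partial F_n(y_{t-1})$. Lemma 9 shows that it lies in $\operatorname{dom}\Psi$.

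### 2.2 Restarted RDA with Proximal Steps

The function (5) may be expensive to evaluate. A simpler method is available when there is a 1-strongly convex function $h$ on $\mathcal E$ with

$$0\le h(w)\le\frac\kappa2\|w\|^2.\tag{6}$$

Necessarily $\kappa\ge1$. One can take $\kappa=1$ for the Euclidean norm, and $\kappa=1/(p-1)$ for the $\ell_p$-norm with $1<p\le2$. Put $s_n=r/(2\sqrt n)$, and choose positive numbers

$$a_j\ge2^j\omega(s_{2^j};G+r),\qquad\gamma_j=\frac{2^jr^4}{1152\,\kappa G^2a_j}.\tag{7}$$

> **Algorithm 2 (restarted RDA).** Choose $c_0\in\operatorname{Argmin}\Psi$. For $j=0,1,\dots$, with $n=2^j$:
>
> 1. In rounds $n\le t<2n$, play
> $$w_t=\arg\min_w\Big\{\sum_{\tau=n}^{t-1}\langle g_\tau,w\rangle+(t-n+1)\Psi(w)+\gamma_jh(w-c_j)\Big\}.$$
> 2. Choose $c_{j+1}\in\operatorname{Argmin}_w\big\{\sum_{\tau=n}^{2n-1}\langle g_\tau,w\rangle+n\Psi(w)\big\}$.

For $h=\frac12\|\cdot\|_2^2$, Step 1 is one evaluation of the proximal map of $\Psi$. As in (1), the regularizer enters with its full weight.

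## 3. Regret Bounds for Online Optimization

Write $C_n=C_n(G,r)$, and define

$$S_T=\sum_{j\ge0:\,2^j\le T}C_{2^j},\qquad L_T=\max_{1\le n\le T}C_n\Big(1+\ln\frac Tn\Big),\qquad\lambda_T=1+\log_2(1+\ln T).$$

**Theorem 1.** *For every norm, every regularizer $\Psi$ as in Section 1.4, all $0<r\le G$ and all $T\ge1$:*

*(a) Algorithm 1 satisfies $R_T\le32(G/r)^2S_T$.*

*(b) The minimax regret satisfies $V_T(G+3r)\ge L_T/7$.*

*(c) We have $S_T\le\lambda_TL_T$. Consequently, Algorithm 1 satisfies*

$$R_T\le224\,(G/r)^2\,\lambda_T\,V_T(G+3r).$$

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B.

Taking $r=\epsilon G/3$ compares Algorithm 1 with the minimax regret for gradient bound $(1+\epsilon)G$. If $C_n=\Theta(n^\alpha)$, the factor $\lambda_T$ is not needed. Both $S_T$ and $L_T$ are then $\Theta(T^\alpha)$ for $\alpha>0$, and $\Theta(\ln T)$ for $\alpha=0$.

### 3.1 Convex and Strongly Convex Regularization

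Up to an absolute constant, part (a) is at least as good as (2) with the best choice of $\{\beta_t\}$.

**Corollary 2.** *In the setting of (2), restrict $\Psi$ to $\{h\le D^2\}$ and take $r=G$. Then $S_T\le7\Delta_T$.*

**Proof.** Let $b\ge0$ with $\sigma+b>0$, and put $f=(\Psi+bh)^*$. Then $F-bD^2\le f\le F$. The duality between strong convexity and smoothness gives $\Gamma_df\le\|d\|_*^2/(2(\sigma+b))$. Applying this to each step in (3), we obtain

$$C_n\le nbD^2+\frac{G^2}{2(\sigma+b)}.$$

With $\beta=\beta_T$, we also have

$$\Delta_T\ge\beta D^2+\frac{G^2}2\sum_{t=1}^T\frac1{\sigma t+\beta}.\tag{8}$$

Let $m\le T$ be the largest power of two with $\sigma m\le\beta$, if there is one. For powers of two $n\le m$, take $b=\beta/\sqrt{nm}$. These $C_n$ sum to at most $(2+\sqrt2)(\beta D^2+G^2m/(2\beta))$. In (8), the first term and the terms $t\le m$ total at least $\beta D^2+G^2m/(4\beta)$.

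Each remaining power of two $n\le T$ has $\sigma n>\beta$, and $b=0$ gives $C_n\le G^2/(2\sigma)$. The terms $n/2<t\le n$ contribute at least $G^2/(8\sigma)$ to (8). Adding these comparisons proves the claim. ∎

### 3.2 Regularization by Powers of Norms

The improvement over (2) can be polynomial. Primes denote conjugate exponents.

**Corollary 3.** *Let $\mathcal E=(\mathbf R^N,\|\cdot\|_p)$ and $\Psi(w)=\|w\|_p^m/m$, where $2\le p\le m<\infty$ and $m>2$. If $N\ge T$ or $p=2$, then*

$$V_T(G)=\Theta\big(G^{m'}T^{1-m'/p}\big),$$

*with constants depending only on $p$ and $m$. Algorithm 1 with $r=G$ attains this order.*

**Proof.** Here $F(y)=\|y\|_{p'}^{m'}/m'$. Let $M=n^{-1}\sum_i\varepsilon_id_i$. Clarkson's inequality $|a+b|^{p'}+|a-b|^{p'}\le2|a|^{p'}+2|b|^{p'}$, applied to each coordinate and step, gives

$$\mathbf E\|y+M\|_{p'}^{p'}\le\|y\|_{p'}^{p'}+n(r/n)^{p'}.$$

The map $a\mapsto a^{m'/p'}$ is concave and subadditive, so $C_n\le r^{m'}n^{1-m'/p}/m'$. If $N\ge n$, the choice $y=0$, $d_i=re_i$ gives equality. If $p=2$, the choice $y=0$, $d_i=re_1$ comes within a factor $2^{m'}$. Now apply Theorem 1(a) with the parameters $(G,G)$, and Theorem 1(b) with $(G/4,G/4)$. ∎

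For example, $\Psi(w)=|w|^3/3$ on the line has minimax regret $\Theta(T^{1/4})$, whereas (2) gives $O(\sqrt T)$. A better analysis of the usual RDA method cannot close this gap.

**Proposition 4.** *Let $\Psi(w)=|w|^3/3$, $h(w)=w^2/2$ and $G=1$. For every nonnegative nondecreasing $\{\beta_t\}$ and every even $T$, there are linear losses on which (1) has $\max\{R_T,R_{2T}\}\ge T^{1/3}/54$.*

**Proof.** Suppose $\beta_T\le T^{2/3}$, and take $g_t=(-1)^{t-1}$. For odd $t<T$, we have $w_t=0$ and $w_{t+1}=-a$, where $a>0$ solves $ta^2+\beta_ta=1$. Hence $a\ge T^{-2/3}/2$, and $R_T(0)\ge T^{1/3}/4$.

Otherwise take $g_t=-1$ for all $t$. Then $w_{t+1}=a\in(0,1]$ solves $a^2+(\beta_t/t)a=1$. For $T\le t<2T$, we have $\beta_t/t\ge b:=T^{-1/3}/2$. Thus $2(1-a)\ge ba$, which gives $1-a\ge b/3$. Playing any $a\ge0$ costs $(1-a)^2(2+a)/3$ more than playing $1$. Therefore $R_{2T}(1)\ge2Tb^2/27=T^{1/3}/54$. ∎

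### 3.3 Necessity of the Iterated Logarithm

**Proposition 5.** *For every sufficiently large $T$, there are regularizers $\Psi^{\rm a}$ and $\Psi^{\rm b}$ on Euclidean spaces such that, with absolute constants:*

- *their complexities $C_n(1,1)$ agree within a constant factor for all $n\ge1$;*
- *$V_T(4)=O(1)$ for $\Psi^{\rm a}$;*
- *$V_T(1)=\Omega(\ln\ln T)$ for $\Psi^{\rm b}$.*

Thus no estimate that depends only on the orders of the $C_n$ can improve the order of $\lambda_T$ in Theorem 1. The proof is in Appendix C.

### 3.4 Regret Bound for Restarted RDA

**Theorem 6.** *Assume (6), and put $K=\kappa(G/r)^4$. For every $T\ge1$, Algorithm 2 satisfies*

$$R_T\le600K\sum_{j:\,2^j\le T}a_j.$$

*If the $a_j$ satisfy (7) with equality, then $R_T\le4200K\lambda_TV_T(G+4r)$.*

The proof is in Appendix D. Equality in (7) gives positive $a_j$ unless $F$ is affine on $\mathcal B(G+r)$. In that case, always playing $c_0$ gives $R_T\le0$ by (4).

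## 4. Convergence Rates for Stochastic Learning

Now let $f_t=f(\cdot,z_t)$ for i.i.d. samples $z_t$, and suppose that $\phi=\mathbf E_zf(\cdot,z)+\Psi$ has a minimizer $w^\star$. Assume that, at every point of $\operatorname{dom}\Psi$, the oracle returns a subgradient of norm at most $G$. All selections are taken to be measurable.

Since $w_t$ is independent of $z_t$, Theorem 1(a) gives

$$\mathbf E\,\phi\Big(\frac1T\sum_{t=1}^Tw_t\Big)-\phi(w^\star)\le32(G/r)^2\frac{S_T}T,$$

by the argument of Theorem 3(a) in Xiao (2010). Under (6), the sum over scales can be removed.

**Theorem 7.** *(a) Run Algorithm 2 with equality in (7). Let $\hat w_T$ be the average iterate of the last epoch completed by round $T$. Then, with an absolute constant,*

$$\mathbf E\,\phi(\hat w_T)-\phi(w^\star)=O\big(K\,\omega(s_T;G+2r)\big).$$

*(b) Every estimator based on $T$ samples has expected excess risk at least $\frac25\,\omega(s_T;G+2r)$ for some distribution of linear losses with gradient bound $G+3r$.*

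This theorem is also proved in Appendix D.

## 5. Related Work

Dual averaging is due to Nesterov (2009), and its regularized form to Xiao (2010). Other analyses of composite online methods include Duchi et al. (2010) and McMahan (2017). Bartlett et al. (2008) and Charikar et al. (2026) obtain intermediate rates from sequences of strong convexity parameters. Sridharan and Tewari (2010) bound the regret for uniformly convex losses in Banach spaces in terms of martingale type. These guarantees are stated for classes with prescribed curvature. Theorem 1 assumes no curvature condition, and its lower bound applies to the given regularizer.

Abernethy et al. (2009) express minimax regret as a gap in Jensen's inequality, maximized over all stochastic adversaries. They obtain logarithmic regret when the optimal value function is smooth, and relate its nondifferentiability to slow rates. Inequality (12) below is the easy half of their formula. Adversaries that follow the running mean are familiar from quadratic games (Takimoto and Warmuth, 2000; Abernethy et al., 2009).

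The closest characterization for individual problems that we know is the recent preprint *Near-Optimal Regret in U-Calibration for Every Proper Loss* (2026). It determines the minimax regret of each proper loss on $N$ outcomes within a factor $N\log T$, using the Bayes risk under multinomial sampling. The negative Bayes risk plays the role of our $F$. Our factor is $O(\ln\ln T)$ in every dimension. That work, however, treats the simplex without enlarging it and gives a loss-independent algorithm, so neither result contains the other.

When $\Psi$ is an indicator, (3) reduces to the sequential Rademacher complexity of Rakhlin et al. (2015). For symmetric constraint sets, Srebro et al. (2011) and Gatmiry et al. (2024) construct nearly optimal auxiliary functions. Their use of suprema over martingales goes back to Pisier (1975), and it motivates (5). The averaging in (5) is what lets us use the complexity only at one scale and on a bounded set of means. Offset complexities were introduced for regression by Rakhlin and Sridharan (2014). Jia et al. (2025) give related lower bounds for individual regression classes.

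Restarted dual averaging appears in Agarwal et al. (2012) and Juditsky and Nesterov (2014). Algorithm 2 uses this device, with centers chosen to control adversarial regret. Stochastic composite problems with uniformly convex regularizers are studied by d'Aspremont et al. (2022). Theorem 7(b) is a standard two-point argument, in the spirit of the modulus bounds of Zhu et al. (2016).

## 6. Discussions

The lower bound in Theorem 1 uses a larger gradient bound than the upper bound. If $\Psi$ is an indicator, or is positively homogeneous of degree $m>1$, rescaling shows that $V_T(G)$ is proportional to $G$ or to $G^{m'}$, respectively. The enlargement then costs only a constant factor. In general it cannot be dropped from part (b). For $\Psi(w)=G|w|$ on $[-1,1]$, we have $V_T(G)=0$, while $C_T(G,r)\ge r\sqrt T/4$.

We have not optimized the constants, and those of (2) are better in the cases where its order is already correct. We make no claim that Algorithm 1 is efficient in a general norm. Finally, our results concern regret and excess risk. They do not strengthen the bounds on the primal iterates and the dual average in parts (b) and (c) of Xiao's Theorem 1.

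## Appendix A. Regret Analysis of Smoothed RDA

### A.1 Properties of the Smoothed Conjugate

**Lemma 8.** *Let $f$ be finite and convex, and let $w\in\partial f(y)$. If $\Gamma_df(y+id)\le\eta$ for $i=0,\dots,k-1$, then*

$$f(y+kd)\le f(y)+k\langle d,w\rangle+k(k+1)\eta.$$

**Proof.** Put $\delta_i=f(y+id)-f(y+(i-1)d)$. Then $\delta_0\le\langle d,w\rangle$, and $\delta_{i+1}-\delta_i\le2\eta$ for $0\le i<k$. Hence $\delta_i\le\langle d,w\rangle+2i\eta$. Sum over $i=1,\dots,k$. ∎

**Lemma 9.** *For every $y\in\mathcal B(G)$:*

1. *$0\le F_n(y)-F(y)\le C_n/(2n)$;*
2. *$\Gamma_dF_n(y)\le C_n/(2n^2)$ whenever $\|d\|_*\le r/(2n)$;*
3. *$\Psi(w)-\langle y,w\rangle\le C_n/n-F_n(y)$ for every $w\in\partial F_n(y)$.*

**Proof.** Write $A=A_{r/(2n)}$. This operator preserves finite convex functions, is subadditive and positively homogeneous, and satisfies $Af\ge f$. By induction,

$$A^kF(z)=\sup_M\mathbf EF(z+M),$$

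where $M=\sum_{i\le k}\varepsilon_id_i$ with predictable $d_i\in\mathcal B(r/(2n))$.

For any $z\in\mathcal E^*$, convexity gives $F(\frac{y+z}2+M)\le\frac12F(z)+\frac12F(y+2M)$. If $k\le n$, then $2M$, padded with zero steps, is admissible in (3). Therefore

$$A^kF\Big(\frac{y+z}2\Big)\le\frac{F(z)+F(y)}2+\frac{C_n}{2n},\qquad0\le k\le n.\tag{9}$$

Taking $z=y$ and averaging over $k$ proves the first claim.

For the second claim, subadditivity gives a telescoping sum:

$$\Gamma_dF_n(y)\le AF_n(y)-F_n(y)\le\frac{A^nF(y)-F(y)}n\le\frac{C_n}{2n^2}.$$

For the third claim, the subgradient inequality and (9) give

$$\langle z-y,w\rangle\le2F_n\Big(\frac{y+z}2\Big)-2F_n(y)\le F(z)+F(y)+\frac{C_n}n-2F_n(y).$$

Subtract $F(z)$, maximize over $z$, and use $F^*=\Psi$ and $F\le F_n$. ∎

### A.2 Bounding the Regret

Let $k=\lceil4G/r\rceil$, and consider a round $n\le t<2n$, where $n$ is a power of two. We have

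$$x_t=y_{t-1}+t(y_t-y_{t-1}).\tag{10}$$

Thus $d=(y_t-y_{t-1})/k$ has norm at most $2G/(tk)\le r/(2n)$. The segment from $y_{t-1}$ to $y_t$ lies in $\mathcal B(G)$. Lemmas 8 and 9(2) therefore give

$$-\langle y_t-y_{t-1},w_t\rangle\le F_n(y_{t-1})-F_n(y_t)+\frac{k(k+1)C_n}{2n^2}.$$

Multiply by $t<2n$, and add Lemma 9(3) at $y_{t-1}$. By (10),

$$\Psi(w_t)-\langle x_t,w_t\rangle\le(t-1)F_n(y_{t-1})-tF_n(y_t)+(k^2+k+1)\frac{C_n}n.\tag{11}$$

Now sum (11) over $t\le T$. The $F_n$ terms telescope while $n$ is fixed. The change of function at round $n\ge2$ leaves

$$(n-1)\big(F_n(y_{n-1})-F_{n/2}(y_{n-1})\big)\le C_n/2,$$

by Lemma 9(1). The final term satisfies $-TF_n(y_T)\le-TF(y_T)$. Each value of $n$ is used in at most $n$ rounds, so (4) yields

$$R_T\le(k^2+k+3/2)S_T.$$

Since $k\le5G/r$ and $G/r\ge1$, Theorem 1(a) follows. ∎

## Appendix B. Proof of the Lower Bound

We average the value functions of the game over time. If the minimax regret is small, this average is a smooth approximation of $F$, which forces $C_n$ to be small.

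### B.1 Value Functions

Let $(x_1,\dots,x_T)$ be a finitely supported random sequence in $\mathcal B(R)$, and put $\mu_i=\mathbf E[x_i\mid x_1,\dots,x_{i-1}]$. Against the losses $-\langle x_i,\cdot\rangle$, the conditional expected cost of any algorithm in round $i$ is $\Psi(w_i)-\langle\mu_i,w_i\rangle\ge-F(\mu_i)$. By (4),

$$V_T(R)\ge\mathbf E\Big[TF\Big(\frac1T\sum_{i=1}^Tx_i\Big)-\sum_{i=1}^TF(\mu_i)\Big].\tag{12}$$

Set $R=G+3r$ and $V=V_T(R)$. Given $n\le T$ and a pair $(y,d)$ as in (3), take $x_i=y+\varepsilon_id_i$ for $i\le n$, and $x_i=y_n$ afterwards. The right side of (12) equals $n(\mathbf EF(y_n)-F(y))$. Hence

$$C_n\le V.\tag{13}$$

For $0\le\tau\le T$, define

$$\Phi_\tau(s)=\sup\mathbf E\Big[TF\Big(\frac{s+\sum_{i>\tau}x_i}T\Big)-\sum_{i>\tau}F(\mu_i)\Big].$$

The supremum is over finitely supported laws of $(x_{\tau+1},\dots,x_T)$ in $\mathcal B(R)$, with conditional means $\mu_i$. Each $\Phi_\tau$ is finite and convex. Put

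$$U_\tau(y)=\Phi_\tau(\tau y)-\tau F(y),\qquad H_\tau(y)=\Phi_\tau(\tau y)/\tau\quad(\tau\ge1).$$

Then $U_T=0$, and $U_0=\Phi_0(0)\le V$ by (12).

Suppose $\|y\|_*+\|e\|_*\le R$. Choosing $x_\tau=y\pm e$ with equal probabilities, and continuing nearly optimally, gives

$$\Phi_{\tau-1}((\tau-1)y)\ge\frac{\Phi_\tau(\tau y+e)+\Phi_\tau(\tau y-e)}2-F(y).$$

Equivalently,

$$\tau\,\Gamma_{e/\tau}H_\tau(y)\le U_{\tau-1}(y)-U_\tau(y).\tag{14}$$

The case $e=0$ shows that $U_\tau(y)$ is nonincreasing in $\tau$. Therefore, on $\mathcal B(R)$,

$$0\le U_\tau\le V,\qquad F\le H_\tau\le F+V/\tau.\tag{15}$$

### B.2 Averaging over Time

Inequality (14) controls each $H_\tau$ at its own scale $r/\tau$. The next lemma transfers these estimates to a common scale, using an interval of integration that does not depend on $\tau$.

**Lemma 10.** *If $f$ is finite and convex and $0<\eta\le1$, then*

$$\Gamma_df(y)\le\eta^{-2}\int_{-2}^2\Gamma_{\eta d}f(y+ad)\,da.$$

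**Proof.** Let the nonnegative measure $\nu$ be the second derivative of $a\mapsto f(y+ad)$. Then

$$\Gamma_{\eta d}f(y+ad)=\frac12\int(\eta-|b-a|)_+\,\nu(db).$$

For $|b|\le1$, the integral of $(\eta-|b-a|)_+$ over $a\in[-2,2]$ equals $\eta^2$. So the right side of the lemma is at least $\nu([-1,1])/2$. The displayed identity with $\eta=1$ and $a=0$ bounds the left side by the same quantity. ∎

Fix $n\le T$, $y\in\mathcal B(G+r(n-1)/n)$ and $d\in\mathcal B(r/n)$. For $|a|\le2$, we have $\|y+ad\|_*+\|nd\|_*\le R$. For $n\le\tau\le T$, apply Lemma 10 with $\eta=n/\tau$, and then (14) with $e=nd$:

$$\frac1\tau\Gamma_dH_\tau(y)\le\frac1{n^2}\int_{-2}^2(U_{\tau-1}-U_\tau)(y+ad)\,da.$$

The right sides telescope over $\tau$. By (15), their sum is at most $4V/n^2$. Define

$$\Lambda=\sum_{\tau=n}^T\frac1\tau,\qquad H=\frac1\Lambda\sum_{\tau=n}^T\frac{H_\tau}\tau.$$

We have shown that $\Gamma_dH(y)\le4V/(\Lambda n^2)$ for all such $y$ and $d$. Since $\sum_{\tau\ge n}\tau^{-2}\le2/n$, (15) also gives $F\le H\le F+2V/(\Lambda n)$ on $\mathcal B(R)$.

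Now let $Y_k=y+n^{-1}\sum_{i\le k}\varepsilon_id_i$ be any martingale in (3). The points $Y_0,\dots,Y_{n-1}$ lie in $\mathcal B(G+r(n-1)/n)$. Applying the bound on $\Gamma_dH$ at each of the $n$ steps gives

$$\mathbf EF(Y_n)\le\mathbf EH(Y_n)\le H(y)+\frac{4V}{\Lambda n}\le F(y)+\frac{6V}{\Lambda n}.$$

Thus $\Lambda C_n\le6V$. Adding (13) and using $\Lambda\ge\ln(T/n)$ proves Theorem 1(b).

For part (c), put $J=\lfloor\log_2T\rfloor$. The definition of $L_T$ gives $C_{2^j}\le L_T/(1+(J-j)\ln2)$. Hence

$$S_T\le L_T\Big(1+\int_0^J\frac{da}{1+a\ln2}\Big)\le\lambda_TL_T.\qquad∎$$

## Appendix C. Proof of Proposition 5

### C.1 A Bound for One Epoch

The following standard estimate is used here and in Appendix D.

**Lemma 11.** *Let $h\ge0$ be 1-strongly convex on $\mathcal E$, let $\gamma>0$, and let $w_i$ minimize $\sum_{\tau<i}\langle g_\tau,w\rangle+i\Psi(w)+\gamma h(w-c)$. If all $\|g_i\|_*\le G$, then for every $v$ and $m$,*

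$$\sum_{i=1}^m\big(\langle g_i,w_i-v\rangle+\Psi(w_i)-\Psi(v)\big)\le\gamma h(v-c)+\frac{mG^2}{2\gamma}.$$

**Proof.** Put $N_i(w)=\sum_{\tau\le i}\langle g_\tau,w\rangle+i\Psi(w)+\gamma h(w-c)$. The point $w_i$ minimizes the $\gamma$-strongly convex function $N_{i-1}+\Psi$. Thus

$$\begin{aligned}N_i(w)&\ge N_{i-1}(w_i)+\Psi(w_i)+\tfrac\gamma2\|w-w_i\|^2+\langle g_i,w\rangle\\&\ge\min N_{i-1}+\Psi(w_i)+\langle g_i,w_i\rangle-G^2/(2\gamma).\end{aligned}$$

Minimize over $w$, sum over $i$, and use $\min N_0\ge0$ and $\min N_m\le N_m(v)$. ∎

### C.2 The Two Regularizers

Let $J=\lfloor\log_2(\frac1{10}\ln T)\rfloor$ and $n_j=Te^{-2^j}$ for $0\le j\le J$. For $1\le j\le J$, put

$$b_j=2^{-j},\qquad\rho_j=n_j^{-1/2},\qquad\delta_j=b_j\rho_j,\qquad\theta_j=j/J.$$

Then $\rho_j\le T^{-0.45}$, $\sum_j\delta_j\le T^{-0.45}$ and $\delta_{j+1}/\delta_j\ge e/2$. Let $\chi_j(y)$ be the Huber function equal to $b_jy^2/2$ for $|y|\le\rho_j$, and to $\delta_j(|y|-\rho_j/2)$ otherwise. Define the regularizers through their conjugates:

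$$F^{\rm a}(y)=\sum_{j=1}^J\chi_j(y-\theta_j)\ \text{ on }\mathbf R,\qquad F^{\rm b}(y)=\sum_{j=1}^J\chi_j(y^{(j)})\ \text{ on }\mathbf R^J.$$

In either sum, the $j$th summand has complexity $C_n(1,1)$ between $q_j/8$ and $q_j$, where $q_j=\min\{b_j,\delta_j\sqrt n\}$. The upper bound holds for every base point $y$, because $\chi_j$ is $b_j$-smooth and $\delta_j$-Lipschitz. For the lower bound, start at the minimizer and take constant unit steps. Jensen's inequality gives at least $n\chi_j(1/(2\sqrt n))\ge q_j/8$.

Jensen gaps are nonnegative and additive, so both total complexities lie between $\max_jq_j/8$ and $\sum_jq_j$. The $b_j$ decrease geometrically and the $\delta_j$ increase at least geometrically. Hence $\sum_jq_j=O(\max_jq_j)$, which proves the first claim.

### C.3 Upper Bound for $\Psi^{\rm a}$

The conjugate of $\chi_j(\cdot-\theta_j)$ is $\psi_j(w)=w^2/(2b_j)+\theta_jw$ on $[-\delta_j,\delta_j]$. Moreover, $\Psi^{\rm a}(\sum_jw^j)\le\sum_j\psi_j(w^j)$. We run one learner for each $\psi_j$ on the common gradients $|g_t|\le4$, and play the sum of their decisions. By (4), the regret is at most the sum of their regrets.

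For the first $m=\lceil T^{0.7}\rceil$ rounds, use Lemma 11 with $h=w^2/2$, $c=0$ and $\gamma=4\sqrt m/\delta_j$. The regrets total at most $4\sqrt m\sum_j\delta_j=o(1)$.

At most one index satisfies $|y_m-\theta_j|<1/(2J)$. For that index, start Algorithm 1 afresh with $G=4$ and $r=1$. By Theorem 1(a), its additional regret is

$$O\Big(\sum_{2^i\le T}b_j\min\big\{1,\sqrt{2^i/n_j}\big\}\Big)=O\big(b_j(1+2^j)\big)=O(1).$$

For any other index, put $\ell_t(w)=t(\psi_j(w)-y_tw)$. Since $\rho_j\le1/(4J)$ for large $T$, the derivative of $\ell_m$ has constant sign and magnitude at least $m/(4J)$. Its minimizer $c$ is therefore an endpoint, and for $|v|\le\delta_j$,

$$\ell_m(v)-\ell_m(c)\ge\frac m{4J}|v-c|\ge\frac\gamma2(v-c)^2,\qquad\gamma=\frac m{4J\delta_j}.$$

Use Lemma 11 with these $c$ and $\gamma$ in the remaining rounds. For every $v$, their cost is at most

$$\ell_T(v)-\ell_m(v)+\frac\gamma2(v-c)^2+\frac{8T}\gamma\le\ell_T(v)-\min\ell_m+\frac{32TJ\delta_j}m.$$

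So these indices add $O(JT^{-0.15})$ to the regret in total. This proves $V_T(4)=O(1)$.

### C.4 Lower Bound for $\Psi^{\rm b}$

Define a martingale $Z_t$ in $\mathbf R^J$, with $Z_0=0$. In rounds $n_j+1<t\le n_{j-1}$, coordinate $j$ moves by $\varepsilon_t/(2t)$. It stops permanently once its absolute value exceeds $3\rho_j/4$. There are no other moves.

Each step of coordinate $j$ has size at most $\rho_j/4$, so this coordinate stays in $[-\rho_j,\rho_j]$. Its total variance is at most $\rho_j^2/4$. By Kolmogorov's inequality, it stops with probability at most $4/9$.

The vectors $x_t=tZ_t-(t-1)Z_{t-1}$ have running mean $Z_t$ and conditional mean $Z_{t-1}$. Their norms are at most $\sqrt J\,T^{-0.45}+1/2\le1$. For large $T$, the sum of $1/t$ over the $j$th window is $2^{j-1}+o(1)\ge2^{j-2}$. By (12) and summation by parts,

$$V_T(1)\ge\sum_{t=1}^Tt\,\mathbf E\big[F^{\rm b}(Z_t)-F^{\rm b}(Z_{t-1})\big]\ge\sum_{j=1}^J\frac59\cdot\frac{b_j}8\cdot2^{j-2}=\frac{5J}{288}.\qquad∎$$

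## Appendix D. Analysis of Restarted RDA

### D.1 Growth of the Regularizer

**Lemma 12.** *Let $0<s\le r/2$, and let $\eta>0$ satisfy $\eta\ge\omega(s;G+r)$. Let $y,y'\in\mathcal B(G)$, $c\in\partial F(y)$ and $u\in\partial F(y')$. Put $B=\Psi(u)-\Psi(c)-\langle y,u-c\rangle\ge0$. Then*

$$B+\eta\le\frac{9G^2\eta}{s^2},\qquad\|u-c\|^2\le\frac{36G^2}{r^2s^2}\,\eta(B+\eta).$$

**Proof.** By conjugacy, $B=F(y)-F(y')-\langle y-y',u\rangle$. Lemma 8 with $m=\lceil2G/s\rceil$ steps from $y'$ to $y$ gives $B\le m(m+1)\eta$. The first claim follows from $m+1\le3G/s$.

Put $q=\sqrt{1+B/\eta}\in[1,3G/s]$ and $k=\lceil rq/(3G)\rceil$, so that $(k-1)s\le r$. Choose $d$ with $\|d\|_*=s$ and $\langle d,u-c\rangle=s\|u-c\|$. The definition of $F$ and Lemma 8 give

$$F(y)-B+k\langle d,u\rangle\le F(y+kd)\le F(y)+k\langle d,c\rangle+k(k+1)\eta.$$

Therefore

$$s\|u-c\|\le\frac Bk+(k+1)\eta\le\Big(\frac{3G}r+\frac73\Big)q\eta\le\frac{6G}rq\eta.\qquad∎$$

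### D.2 Proof of Theorem 6

Fix $u\in\partial F(y')$ with $y'\in\mathcal B(G)$. Let $\ell_j(w)$ be the sum of $\langle g_t,w\rangle+\Psi(w)$ over epoch $j$. Let $Q_j$ be the sum of $\langle g_t,w_t-u\rangle+\Psi(w_t)-\Psi(u)$ over the same rounds. Put

$$P_j=\ell_j(u)-\ell_j(c_{j+1})\ge0,\qquad P_{-1}=\tfrac12\big(\Psi(u)-\Psi(c_0)\big)\ge0.$$

Apply Lemma 12 with $s=s_{2^j}$ and $\eta=a_j/2^j$. For $c=c_{j+1}$ we have $2^jB=P_j$, and for $c=c_j$ we have $2^jB=2P_{j-1}$. By (7),

$$\kappa\gamma_j\|u-c_{j+1}\|^2\le\frac{P_j+a_j}8,\qquad\kappa\gamma_j\|u-c_j\|^2\le\frac{2P_{j-1}+a_j}8.$$

The first claim of that lemma also gives $P_{-1}\le18(G/r)^2a_0$.

Now use Lemma 11 with $v=c_{j+1}$. By (6), $h(c_{j+1}-c_j)\le\kappa\|u-c_{j+1}\|^2+\kappa\|u-c_j\|^2$. Also $2^jG^2/(2\gamma_j)=576Ka_j$. Hence

$$Q_j+\tfrac78P_j\le\tfrac14P_{j-1}+577Ka_j.\tag{16}$$

For an unfinished epoch, Lemma 11 with $v=u$ bounds the partial sum $Q_j$ by the same right side.

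Take $y'=y_T$, so that the $Q_j$ sum to the right side of (4). Summing (16) proves the first assertion.

For the second, let $e\in\mathcal B(s_n)$, and choose $d_i=2\sqrt n\,e$ in (3). The function $a\mapsto\Gamma_{ae}F(y)$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality and $\mathbf E|\sum_i\varepsilon_i|\ge\sqrt n/2$ therefore give

$$n\,\omega(s_n;G+r)\le C_n(G+r,r).$$

Parts (b) and (c) of Theorem 1, with $G+r$ in place of $G$, now yield $\sum_{2^j\le T}a_j\le7\lambda_TV_T(G+4r)$. ∎

### D.3 Proof of Theorem 7

(a) The expected loss is $G$-Lipschitz on $\operatorname{dom}\Psi$, so $w^\star$ minimizes $\Psi+G\|\cdot-w^\star\|$. By the subdifferential sum rule, $w^\star\in\partial F(y')$ for some $y'\in\mathcal B(G)$. Thus (16) applies with $u=w^\star$.

By convexity and independence, $\mathbf EQ_j$ is at least $2^j$ times the expected excess risk of the average iterate in epoch $j$. In particular, it is nonnegative. So $X_j=\mathbf E[Q_j+\frac78P_j]$ satisfies

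$$X_0\le582Ka_0,\qquad X_j\le\tfrac27X_{j-1}+577Ka_j.$$

It follows that $X_J\le815K\max_{j\le J}a_j$.

For $n=2^j\le T$, put $k=\lceil\sqrt{T/n}\rceil$. The identity

$$\Gamma_{kd}F(y)=\sum_{|i|<k}(k-|i|)\,\Gamma_dF(y+id)$$

gives $a_j\le nk^2\omega(s_T;G+2r)\le4T\omega(s_T;G+2r)$. The last completed epoch $J$ has $2^J>T/4$. Dividing $X_J$ by $2^J$ proves (a).

(b) Put $a=1/(2\sqrt T)$. Choose $y\in\mathcal B(G+2r)$ and $e\in\mathcal B(r)$ with $\Gamma_{ae}F(y)=\omega(s_T;G+2r)$. Let $f(w,z)=-\langle z,w\rangle$. Consider the two laws on $\{y+e,y-e\}$ that give $y+e$ probability $(1\pm a)/2$.

The two excess risks of a point $w$ are $\Psi(w)-\langle y\pm ae,w\rangle+F(y\pm ae)$. They are nonnegative, and their sum is at least $2\Gamma_{ae}F(y)$. The Kullback–Leibler divergence between the two laws of the whole sample is at most

$$Ta\ln\frac{1+a}{1-a}\le\frac{\ln3}2.$$

By Pinsker's inequality, their total variation distance is less than $3/5$. Integrating the sum of the risks against the common part of the two laws shows that one expected risk is at least $\frac25\Gamma_{ae}F(y)$. ∎
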